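# Sharp Rates for Randomized Sparse Block Kaczmarz with Vanishing Smoothing under Source Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Petra observed that the randomized block sparse Kaczmarz method can become faster when the $\ell_1$-norm is smoothed and the smoothing parameter is driven to zero. We determine how much can be gained, for the standard stepsizes and deterministic smoothing schedules. We consider well-conditioned systems whose solutions satisfy strict complementarity with a fixed margin and a source condition of order $\nu\ge1$ with a fixed bound.

On this class, the worst-case mean squared error after $k$ iterations has order $1/k$ without smoothing, and no summable schedule improves the exponent. The best schedule that is independent of the stopping time gives $k^{-\min\{\nu,2\}}$. The best schedule for a known stopping time gives $k^{-\min\{\nu,3\}}$. This becomes $k^{-\min\{\nu,4\}}$ if the rows are orthonormal and are split into at least two blocks. Upper and lower bounds match up to constants.

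*Key Words:* sparse Kaczmarz method, randomized block-coordinate descent, smoothing, source condition, lower bounds.

## 1 Introduction

**Overview.** Let $A\in\mathbb R^{m\times n}$, $0\ne b\in\mathcal R(A)$ and $\lambda>0$, and let $x^*$ solve

$$\min_x\ f(x):=\lambda\|x\|_1+\tfrac12\|x\|^2\quad\text{s.t.}\quad Ax=b.\tag{1}$$

Petra [12] identified the sparse Kaczmarz method of [8] with coordinate descent on the dual of (1). She deduced from [11] an $O(1/k)$ rate for the dual objective of its randomized block version. She also replaced $\|\cdot\|_1$ by its Moreau envelope with parameter $\varepsilon$, and reported a clear speed-up with the schedule $\varepsilon_k=0.99^k$. Her analysis covers fixed $\varepsilon$ only, and primal rates were left open.

Later work dispensed with smoothing. Schöpfer and Lorenz [14] proved that the unsmoothed method converges linearly. Their constant involves singular values of column submatrices of $A$, so it can be arbitrarily poor even for orthonormal rows. Bounds free of these quantities have order $1/k$ for the squared error, see also [5], and order $1/k^2$ with momentum [17]. We ask whether a smoothing schedule alone can improve such uniform rates, and by how much.

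**Contribution and Organization.** We answer this for well-conditioned systems under Assumption 3.1, which asks for strict complementarity and a source condition of order $\nu$. For the standard stepsizes and deterministic schedules, the worst case of $\mathbb E\|x^{(k)}-x^*\|^2$ has the following orders.

| Schedule | Well-conditioned systems | Orthonormal rows, at least two blocks |
|---|---|---|
| no smoothing | $k^{-1}$ | $k^{-1}$ |
| best single sequence, as $k\to\infty$ | $k^{-\min\{\nu,2\}}$ | $k^{-\min\{\nu,2\}}$ |
| best sequence for a given $k$ | $k^{-\min\{\nu,3\}}$ | $k^{-\min\{\nu,4\}}$ |

The optimal schedules are explicit and use no momentum. The lower bounds allow arbitrary nonnegative sequences, monotone or not. They also show that summable sequences such as $0.99^k$ cannot improve on the first line.

Vanishing Tikhonov regularization is a classical device, see [13, 16], and [7] analyses it for stochastic convex optimization. The closest result we know is due to Kahalé [6], on stochastic gradient descent with an initial regularization phase for noiseless least squares. He obtains excess risks of order $k^{-2}\log^2k$ and, under a strong capacity condition, $k^{-3+\delta}$, with a nearly matching lower bound for a range of source parameters. His objective is quadratic and his sampling model differs from ours. Here the iteration is nonlinear, the rates have no logarithmic loss, and we determine the exponents at which all schedules saturate.

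Section 2 states the method and Section 3 the assumptions. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats orthonormal rows.

**Notation.** We write $V=\mathcal R(A^\top)$, and $P$ is the orthogonal projector onto $V$. For positive semidefinite $Q$, let $\|z\|_Q^2=\langle z,Qz\rangle$. The soft shrinkage operator is $S_\lambda$, so $f^*=\frac12\|S_\lambda(\cdot)\|^2$ and $\nabla f^*=S_\lambda$. A superscript $+$ denotes the value after one step. Unless stated otherwise, $C$ and $c_0$ are positive absolute constants that may change from line to line.

## 2 The Method with Vanishing Smoothing

For $\varepsilon\ge0$ put $\theta=\varepsilon/(\lambda+\varepsilon)$. The smoothed shrinkage operator of [12] acts componentwise by

$$S_{\lambda,\varepsilon}(t)=\begin{cases}\theta t,&|t|\le\lambda+\varepsilon,\\ t-\lambda\operatorname{sign}t,&|t|>\lambda+\varepsilon.\end{cases}$$

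Its slopes lie in $[\theta,1]$, and $|S_{\lambda,\varepsilon}(t)-t|\le\lambda$.

Let $A_{(1)},\dots,A_{(c)}$ be nonzero blocks of rows that cover $A$. A *schedule* is a deterministic sequence $\varepsilon_k\ge0$, and $\theta_k$ denotes the corresponding value of $\theta$.

```
Algorithm 1: Regularised randomized block sparse Kaczmarz
Input: blocks A_(i), probabilities p_i > 0, schedule (ε_k); z^(0) = 0
for k = 0, 1, 2, ... do
    x^(k) = S_{λ,ε_k}(z^(k))
    Sample i = i_k according to p, independently of the past
    z^(k+1) = z^(k) − A_(i)^T (A_(i) x^(k) − b_(i)) / ‖A_(i)‖²
```

With $M_i=A_{(i)}^\top A_{(i)}/\|A_{(i)}\|^2$, the update is

$$z^{(k+1)}=z^{(k)}-M_{i_k}(x^{(k)}-x^*)\in V,\qquad 0\preceq M_i\preceq P.$$

The matrix $M=\sum_ip_iM_i$ is positive definite on $V$. We fix $\kappa$ with

$$M\succeq P/\kappa,\qquad\text{and set}\quad\chi=\kappa\|M\|.\tag{2}$$

Then $\kappa,\chi\ge1$. The distributions used in [12] are

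$$p_i=\|A_{(i)}\|^{2\alpha}\Big/\sum\nolimits_j\|A_{(j)}\|^{2\alpha},\qquad\alpha\in[0,1].\tag{3}$$

For a partition and $\alpha=1$, the smallest possible $\chi$ is the squared condition number of $A$. No column submatrix enters (2).

## 3 Dual Problems and Source Conditions

### 3.1 Smoothing as Dual Regularization

Let $F_\varepsilon$ be the function with $F_\varepsilon(0)=0$ and $\nabla F_\varepsilon=S_{\lambda,\varepsilon}-x^*$. The smoothed dual objective of [12] is $\psi_\varepsilon(y)=F_\varepsilon(A^\top y)$. The function $F_\varepsilon$ is $\theta$-strongly convex, has a 1-Lipschitz gradient, and is pointwise nondecreasing in $\varepsilon$. By (A.1) in the Appendix,

$$F_{\varepsilon_k}(z^{(k+1)})\le F_{\varepsilon_k}(z^{(k)})-\tfrac12\|x^{(k)}-x^*\|_{M_{i_k}}^2.\tag{4}$$

A rescaling removes the dependence of the kinks on $\varepsilon$. Checking the two cases gives

$$S_{\lambda,\varepsilon}(z)=S_\lambda(u)+\mu u,\qquad\mu=\varepsilon/\lambda,\quad u=z/(1+\mu).\tag{5}$$

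Write $B(u,u')=f^*(u)-f^*(u')-\langle S_\lambda(u'),u-u'\rangle$. If $z^*\in V$ and $S_\lambda(z^*)=x^*$, then $B(z,z^*)=F_0(z)-\min F_0$ is the error in the unsmoothed dual objective. Moreover, (A.1) gives $\|S_\lambda(z)-x^*\|^2\le2B(z,z^*)$.

### 3.2 Regularity of the Solution

Let $D$ be the coordinate projector onto the support of $x^*$. Regard $H=PDP$ as an operator on $V$. Its spectrum lies in $[0,1]$.

**Assumption 3.1.** There are $\nu\ge1$, $\gamma>0$ and $z^*,w\in V$ such that $S_\lambda(z^*)=x^*$ and

(a) $\big||z_j^*|-\lambda\big|\ge\gamma$ for all $j$;

(b) $z^*=H^{(\nu-1)/2}w$.

Part (a) is strict complementarity, and (b) is a Hölder source condition as in [2]. See [3] for a related certificate condition and [15] for other higher-order source conditions. Order $\nu$ implies every lower order with no larger $\|w\|$. Since $x^*\ne0$, we have $\lambda+\gamma\le\|z^*\|\le\|w\|$.

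For $b$ outside finitely many proper subspaces of $\mathcal R(A)$, the support columns span $\mathcal R(A)$. Then $H$ is invertible and (b) holds for every $\nu$, so its content is the size of $w$. The eigenvalues of $H$ may be arbitrarily small.

The following baseline uses the standard argument of [9].

**Proposition 3.2.** *Let $z^*\in V$ satisfy $S_\lambda(z^*)=x^*$. If $\varepsilon_k\equiv0$, then $\mathbb E\|x^{(k)}-x^*\|^2\le2\kappa\|z^*\|^2/(k+1)$.*

*Proof.* Let $B_k=B(z^{(k)},z^*)$ and $N_k=\|z^{(k)}-z^*\|_{M^{-1}}^2$, with the inverse taken on $V$. Convexity and (2) give

$$\mathbb EN_{k+1}\le\mathbb E\big[N_k-2B_k+\kappa\|x^{(k)}-x^*\|_M^2\big].$$

By (4), $B_k$ is nonincreasing, and $\mathbb E[N_k+2\kappa B_k]$ decreases by at least $2\mathbb EB_k$ in step $k$. Its initial value is at most $2\kappa\|z^*\|^2$. Summing proves the claim. □

## 4 Acceleration by Smoothing

Choose a horizon $K\in\mathbb N\cup\{\infty\}$. With $t_\infty=0$, set

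$$t_k=\frac{100\kappa}{k+800\kappa},\qquad\mu_k=\big(\sqrt{t_k}-\sqrt{t_K}\big)^2,\qquad\varepsilon_k=\lambda\mu_k\qquad(0\le k\le K).\tag{6}$$

This schedule does not depend on $\nu$, $\gamma$ or $w$.

**Theorem 4.1.** *Suppose Assumption 3.1 holds, and let $\Lambda=\chi\|w\|^2\|z^*\|^2/\gamma^2$. With the schedule (6),*

$$\mathbb E\|x^{(k)}-x^*\|^2\le C\Lambda\,(\kappa/k)^{\min\{\nu,2\}}\qquad(1\le k\le K).$$

*If $K$ is finite, then also*

$$\mathbb E\|x^{(K)}-x^*\|^2\le2\,\mathbb EB(z^{(K)},z^*)\le C\Lambda\,(\kappa/K)^{\min\{\nu,3\}}.$$

As is usual for vanishing regularization [7, 16], we compare the iterates with a moving reference point. Since $\sqrt{t_k}-\sqrt{t_{k+1}}\le t_k^{3/2}/(200\kappa)$, we have

$$\tfrac12t_k-t_K\le\mu_k\le t_k\le\tfrac18,\qquad 0\le d_k:=\mu_k-\mu_{k+1}\le\frac{\sqrt{\mu_kt_k^3}}{100\kappa}.\tag{7}$$

Let $u^{(k)}=z^{(k)}/(1+\mu_k)$. For a splitting $z^*=Hv+r$ with $v,r\in V$, define

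$$\tilde u^{(k)}=z^*-\mu_kv,\qquad\Phi_k(u)=B(u,\tilde u^{(k)})+\tfrac{\mu_k}2\|u-\tilde u^{(k)}\|^2,\qquad\varphi_k=\mathbb E\Phi_k(u^{(k)}).$$

Call $k$ *admissible* if $t_k\|v\|\le\gamma/2$. All later indices are then admissible too.

On the ball $\|\tilde u-z^*\|\le\gamma/2$ we have $S_\lambda(\tilde u)=x^*+D(\tilde u-z^*)$. Hence, for $\tilde u$ and $\tilde u+\delta$ in this ball and every $u$,

$$B(u,\tilde u+\delta)=B(u,\tilde u)-\langle D\delta,u-\tilde u\rangle+\tfrac12\|\delta\|_D^2.\tag{8}$$

**Lemma 4.2.** *If $l$ is admissible and $l\le k\le K$, then*

$$\varphi_k\le C(t_k/t_l)^4\varphi_l+C\chi\big(t_k\|r\|^2+t_k^3\|v\|^2+t_k^3\|z^*\|^2\big).$$

*Proof.* Consider a step with an admissible index below $K$, and drop the index. Put

$$e=u-\tilde u,\qquad g=P\big(S_\lambda(u)-S_\lambda(\tilde u)\big)+\mu e,\qquad\rho=\mu r-\mu^2v.$$

Then $g=P\nabla\Phi(u)$, and (5) gives $P(x-x^*)=g+\rho$.

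*The nonlinear remainder.* Let $\varrho=S_\lambda(u)-S_\lambda(\tilde u)-De$. If $\varrho_j\ne0$, a kink lies between $u_j$ and $\tilde u_j$. There are two cases.

- Off the support, $|e_j|\ge\gamma/2$ and $\varrho_j=S_\lambda(u_j)-S_\lambda(\tilde u_j)$.
- On the support, $|S_\lambda(u_j)-S_\lambda(\tilde u_j)|\ge\gamma/2$ and $|\varrho_j|\le|e_j|$.

In both cases $|\varrho_j|\le\frac2\gamma e_j\big(S_\lambda(u_j)-S_\lambda(\tilde u_j)\big)$. Summing over $j$ yields

$$\|\varrho\|\le\tfrac2\gamma\langle g,e\rangle\le\tfrac2\gamma\|g\|\|e\|.\tag{9}$$

*One step.* The reference point moves by $\delta=dv$. The iterate moves by

$$\Delta=h\big(du-M_i(g+\rho)\big),\qquad h=1/(1+\mu^+)\in[8/9,1].$$

Let $Q=D+\mu I$. From $\mu^+\le\mu\le1/8$, (8) and (A.1),

$$\Phi^+(u^+)\le\Phi(u)+\langle g,\Delta\rangle-\langle Q\delta,e\rangle+\tfrac9{16}\big(\|\Delta\|+\|\delta\|\big)^2.$$

Here $\langle Q\delta,e\rangle=\langle\delta,g-\varrho\rangle$. Set $\zeta=d\big(\|u\|+\|v\|+2\|v\|\|e\|/\gamma\big)$. Using (9), $M_i^2\preceq M_i$ and $(s+s')^2\le\frac43s^2+4s'^2$, we get

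$$\begin{aligned}\Phi^+(u^+)-\Phi(u)&\le h\Big(-\langle g,M_i(g+\rho)\rangle+\tfrac34\|g+\rho\|_{M_i}^2\Big)+\|g\|\zeta+\tfrac94\zeta^2\\&\le-\tfrac19\|g\|_{M_i}^2+\tfrac54\|\rho\|_{M_i}^2+\|g\|\zeta+\tfrac94\zeta^2.\end{aligned}$$

By (2) and Young's inequality, the conditional expectation of the last line is at most

$$-\frac{\|g\|^2}{18\kappa}+\frac{5\chi}{4\kappa}\|\rho\|^2+7\kappa\zeta^2.$$

By (A.2), $\|g\|^2\ge2\mu\Phi(u)$ and $\mu\|e\|^2\le2\Phi(u)$. Admissibility gives $\zeta\le d(\|z^*\|+2\|v\|)+2d\|e\|/t$. Therefore (7) implies

$$(100\kappa)^2\zeta^2\le2t^4\big(\|z^*\|+2\|v\|\big)^2+16\,t\,\Phi(u).$$

Since $\frac1{18}-\frac{112}{10^4}\ge\frac1{25}$, we obtain

$$\varphi_{j+1}\le\Big(1-\frac{t_j}{25\kappa}+\frac{t_K}{9\kappa}\Big)\varphi_j+\frac{C\chi}\kappa\big(t_j^2\|r\|^2+t_j^4\|v\|^2+t_j^4\|z^*\|^2\big).$$

*Summation.* We have $t_j/(25\kappa)=4/(j+800\kappa)$ and $kt_K\le100\kappa$. So the product of the first factors over the steps $j,\dots,k-1$ is at most $\exp(12)(t_k/t_j)^4$. Unrolling the recursion, with $t_{j+1}\ge t_j/2$ and $k/\kappa\le100/t_k$, proves the lemma. □

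*Proof of Theorem 4.1.* We may assume $\nu\le3$. Write $\Phi^0_k$ and $\varphi_k^0$ for the trivial splitting $v=0$, $r=z^*$. For it, $l=0$ is admissible and $\varphi_0^0\le\|z^*\|^2$. Thus

$$\varphi_k^0\le C\chi t_k\|z^*\|^2.\tag{10}$$

Fix $k$ and put $t=t_k$. Let $E$ be the spectral projector of $H$ for $(t,1]$. Take $v=H^{(\nu-3)/2}Ew$ and $r=z^*-Ez^*$. Then $\|Hv\|\le\|z^*\|$ and

$$t\|r\|^2\le t^\nu\|w\|^2,\qquad t^3\|v\|^2\le t^\nu\|w\|^2,\qquad t^2\|Dv\|^2\le t^{\min\{\nu,2\}}\|w\|^2.\tag{11}$$

If $k$ is not admissible for this $v$, then $1<4t^2\|v\|^2/\gamma^2$. So (10) and (11) give $\varphi_k^0\le C\Lambda t^\nu$, and we keep the trivial splitting.

Otherwise let $l\le k$ be the first admissible index. Then $1/t_l\le\max\{8,4\|v\|/\gamma\}$. Since $\mu_l\|v\|\le\|z^*\|$ and $\|Hv+\mu_lv\|\le2\|z^*\|$, identity (8) gives, for $u\in V$,

$$\Phi_l(u)\le\Phi_l^0(u)+2\mu_l\|z^*\|\|u-z^*\|+\mu_l\|z^*\|^2\le2\Phi_l^0(u)+3t_l\|z^*\|^2.$$

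Together with (10), this shows

$$(t/t_l)^4\varphi_l\le C\chi t^3t_l^{-2}\|z^*\|^2\le C\Lambda t^\nu.$$

Lemma 4.2 and (11) now give $\varphi_k\le C\Lambda t^\nu$.

For the splitting kept in either case, (5) yields

$$x^{(k)}-x^*=\nabla\Phi_k(u^{(k)})+\mu_k(\tilde u^{(k)}-Dv).$$

The first claim follows from $\|\nabla\Phi_k\|^2\le\frac94\Phi_k$, $\|\tilde u^{(k)}\|\le2\|z^*\|$ and (11). For $k=K$ we have $\mu_K=0$ and $\Phi_K(u^{(K)})=B(z^{(K)},z^*)$, which gives the second. □

## 5 Lower Bounds for All Schedules

By scaling we take $\lambda=1$, and we fix $\alpha$ in (3). Let $\mathcal C_\nu(c)$ be the class of instances, of any dimensions, such that:

- the rows are partitioned into $c$ blocks, sampled according to (3);
- (2) holds with $\kappa=1.2c$ and $\chi\le2$;
- Assumption 3.1 holds with $\gamma=1/2$ and $\|w\|\le30\cdot1.001^\nu$.

The numerical values only serve to accommodate the examples. For a schedule, put

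$$\Pi_k=\prod_{j<k}\big(1-\min\{1,1.05/c\}\,\theta_j\big)>0.$$

**Theorem 5.1.** *Let $m\ge4$ rows be partitioned arbitrarily into $c$ blocks. Let $\nu\ge1$ and $k\ge c$. There is an instance in $\mathcal C_\nu(c)$ with this partition and $n=m+4$ on which every schedule satisfies*

$$\mathbb E\|x^{(k)}-x^*\|^2\ge c_0\max\Big\{\theta_k^2,\ \frac ck\,\Pi_k^2,\ \Big(\frac ck\Big)^{\min\{\nu,3\}}\Big\}.$$

The first term is the smoothing bias. The second comes from an error that the early steps leave along an eigenvector of $H$ with a small eigenvalue. Smoothing damps this error, but it also displaces the iterate, and undoing the displacement creates a new error. This limits the exponent to 3.

### 5.1 The Construction

Let $\tau=1/50$, $a=\sqrt{1-\tau^2}$ and $0<\sigma\le1/2$. Define the orthonormal vectors

$$q^1=\Big(\tfrac a{\sqrt2},\tfrac a{\sqrt2},\tau,0\Big)^\top,\qquad q^2=\Big(\tfrac\sigma{\sqrt2},-\tfrac\sigma{\sqrt2},0,\sqrt{1-\sigma^2}\Big)^\top.$$

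A *component* consists of two rows that span the same plane as $q^1,q^2$, and of $z^*=20q^1+\beta q^2$ with $0\le\beta\le1/5$. We set $x^*=S_1(z^*)$ and choose the right-hand side so that $x^*$ is feasible. Since $z^*\in V\cap\partial f(x^*)$, the point $x^*$ is optimal.

We have $z_1^*,z_2^*>14$ and $|z_3^*|,|z_4^*|\le2/5$. Also $Hq^1=a^2q^1$ and $Hq^2=\sigma^2q^2$. So Assumption 3.1 holds with $\gamma=1/2$ and $w=20a^{1-\nu}q^1+\beta\sigma^{1-\nu}q^2$. We use two types.

- **Type I** has rows $q^1$ and $q^2$, and $\beta=\sigma^{\nu-1}/5$.
- **Type II** has rows $q^1+\tau q^2$ and $q^2$, and $\beta=0$.

Let $A$ be a direct sum of such components and, possibly, an identity matrix with zero right-hand side. Its singular values lie in $[1-\tau,1+\tau]$, and every block satisfies $1\le\|A_{(i)}\|^2\le1.05$.

In a given step, let $T_l=\|A_{(i)}\|^{-2}$ if row $l$ lies in the sampled block $i$, and $T_l=0$ otherwise. Then

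$$\pi_l:=\mathbb ET_l\in\big[0.9/c,\ \min\{1,1.05/c\}\big].$$

Since $M=A^\top\operatorname{diag}(\pi)A$, condition (2) holds with $\kappa=1.2c$ and $\chi\le2$.

Within one component, number the rows 1 and 2, and write

$$z=\xi q^1+\eta q^2,\qquad e=20-\xi,\qquad g_l=\langle q^l,x-x^*\rangle.$$

**Lemma 5.2.** *For every such $z$ and $x=S_{1,\varepsilon}(z)$, we have $\|x-x^*\|\ge\theta/5$. If $\varepsilon\le1$, then also*

$$4\|x-x^*\|^2\ge a^2e^2+\sigma^2(\eta-\beta)^2.$$

*Proof.* The right-hand side equals $\sum_{j\le2}(z_j-z_j^*)^2$, and $|z_j-z_j^*|\le|x_j-x_j^*|+2$.

For the first claim we may assume $\|x-x^*\|\le1$. Then $\xi\ge15$, so $|x_3|\ge\theta\tau\xi\ge\theta/5$.

Now let $\varepsilon\le1$ and $j\le2$. If $z_j\ge2$, then $x_j-x_j^*=z_j-z_j^*$. Otherwise $|x_j-x_j^*|\ge12$. In both cases $|z_j-z_j^*|\le2|x_j-x_j^*|$. □

### 5.2 The Dynamics

**Lemma 5.3.** *Let $k\sigma^2\le c/4$. For every schedule:*

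*(a) a component of type I forces $\mathbb E\|x^{(k)}-x^*\|\ge\sigma^\nu/20$;*

*(b) a component of type II forces $\mathbb E\|x^{(k)}-x^*\|\ge10^{-5}\sigma\max\{\Pi_k,\sigma^2\}$.*

*Proof.* If $\varepsilon_k>1$, Lemma 5.2 gives an error of at least $1/10$. So assume $\varepsilon_k\le1$. The earlier $\varepsilon_j$ remain arbitrary.

(a) The slopes of $S_{1,\varepsilon}$ lie in $[0,1]$, so $g_2=\omega\eta-\sigma^2\beta$ for some $\omega\in[0,1]$. Hence $|\eta^+|\le|\eta|+T_2\sigma^2\beta$. It follows that $\mathbb E|\eta_k|\le k\pi_2\sigma^2\beta\le\beta/2$. Now apply Lemma 5.2.

(b) Put $s=\eta+\tau e$. The update becomes

$$e^+=e+T_1(g_1+\tau g_2),\qquad s^+=s-T_2g_2,$$

and it starts from $e=20$, $s=2/5$. We show by induction that

$$z=0,\qquad\text{or}\qquad0\le e\le10\ \text{ and }\ 0\le s\le2/5.\tag{12}$$

Assume (12). Then $|z_3|,|z_4|\le2/5$, so $x_3=\theta z_3$ and $x_4=\theta z_4$. Also $z_1,z_2\ge2$ unless $z=0$. From $z_j-1\le x_j\le z_j$ for $j\le2$ we get

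$$-e+20\tau^2\theta\le g_1\le-e+2.$$

Moreover,

$$g_2=\omega\eta=\omega(s-\tau e)\qquad\text{with}\qquad\sigma^2\le\omega\le\bar\omega:=\sigma^2+\theta(1-\sigma^2).$$

Indeed, if $\theta\le1/2$ or $z=0$, we can take $\omega=\bar\omega$. Otherwise $\sigma^2<\theta\le\omega\le\bar\omega$. Consequently

$$\begin{aligned}e^+&\ge\big(1-T_1(1+\tau^2)\big)e+20\tau^2\theta T_1,\\ s^+&=(1-T_2\omega)s+T_2\omega\tau e\ \ge\ (1-T_2\bar\omega)s+T_2\sigma^2\tau e.\end{aligned}\tag{13}$$

Since $T_1(1+\tau^2)\le1$, we have $e^+\ge0$. The number $s^+$ is a convex combination of $s$ and $\tau e$, so it lies in $[0,2/5]$. If $T_1\ne0$, then $T_1\ge0.95$ and $e^+\le(1-T_1)e+3\le4$. If $T_1=0$, then $e^+=e$, and $z=0$ implies $z^+=0$. This proves (12).

Now define

$$U=s+\frac{\pi_2\tau\sigma^2}{\pi_1(1+\tau^2)}\,e.$$

The $T_l$ are independent of the current state, and $\theta$ is deterministic. When we take expectations in (13), the drift terms in $\mathbb Ee$ cancel. Using $s\le U$ and $20\tau^3/(1+\tau^2)\ge10^{-4}$, we obtain

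$$\begin{aligned}\mathbb EU^+&\ge(1-\pi_2\bar\omega)\,\mathbb EU+10^{-4}\pi_2\theta\sigma^2\\&\ge(1-\pi_2\sigma^2)\big[(1-\pi_2\theta)\,\mathbb EU+10^{-4}\pi_2\theta\sigma^2\big].\end{aligned}$$

Let $\Pi'=\prod_{j<k}(1-\pi_2\theta_j)\ge\Pi_k$. Since $(1-\pi_2\sigma^2)^k\ge1/2$ and $U_0\ge2/5$,

$$\mathbb EU_k\ge\tfrac12\big[\tfrac25\Pi'+10^{-4}\sigma^2(1-\Pi')\big]\ge\tfrac12\,10^{-4}\max\{\Pi_k,\sigma^2\}.$$

Finally, Lemma 5.2 gives $\sigma U_k\le\sigma|\eta_k|+ae_k\le4\|x^{(k)}-x^*\|$. □

*Proof of Theorem 5.1.* Take one component of each type with $\sigma^2=c/(4k)$, and an identity of order $m-4$. This instance lies in $\mathcal C_\nu(c)$. Apply Lemmas 5.2 and 5.3 and Jensen's inequality. □

### 5.3 The Optimal Rates

For a schedule $\varepsilon$, let $\mathcal E_k(\varepsilon)$ be the supremum of $\mathbb E\|x^{(k)}-x^*\|^2$ over $\mathcal C_\nu(c)$.

**Corollary 5.4.** *For $k\ge c$, with constants depending only on $\nu$:*

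*(a) $\mathcal E_k(0)\asymp c/k$. Moreover, $\liminf_k k\,\mathcal E_k(\varepsilon)>0$ for every summable schedule.*

*(b) $\inf_\varepsilon\limsup_k\,(k/c)^{\min\{\nu,2\}}\mathcal E_k(\varepsilon)\asymp1$.*

*(c) $\inf_\varepsilon\mathcal E_k(\varepsilon)\asymp(c/k)^{\min\{\nu,3\}}$.*

*Proof.* The upper bounds are Proposition 3.2 and Theorem 4.1, with $K=\infty$ for (b) and $K=k$ for (c).

A summable schedule has $\inf_k\Pi_k>0$. Thus Theorem 5.1 gives the lower bounds in (a) and (c), and in (b) for $\nu\le2$.

Let $\nu>2$. If $\theta_k\ge c/(4k)$ infinitely often, use the first term in Theorem 5.1. Otherwise $\inf_kk^{1/3}\Pi_k>0$, and the second term gives $k^2\mathcal E_k(\varepsilon)\to\infty$. □

The hard instance has to depend on $k$, because the unsmoothed method converges linearly on each fixed instance [14]. Nevertheless, a single instance can stay hard for exponentially long.

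**Corollary 5.5.** *For every even $m$ there is a system with $A\in\mathbb R^{m\times2m}$ and singular values in $[0.98,1.02]$ such that the following holds for $\lambda=1$ and every partition into $c$ blocks sampled by (3). Without smoothing,*

$$\mathbb E\|x^{(k)}-x^*\|^2\ge c_0\,c/k\qquad\text{for all }c\le k\le2^{m-2}c.$$

*With the schedule (6) and $\kappa=1.2c$, we have $\mathbb E\|x^{(K)}-x^*\|^2\le Cm^2(c/K)^3$ for every finite $K$.*

*Proof.* Take components of type II with $\sigma=2^{-j}$ for $1\le j\le m/2$. For each $k$ in the range, one of them has $c/(16k)\le\sigma^2\le c/(4k)$, and Lemma 5.3(b) applies. For $\nu=3$ we have $\|z^*\|^2\le\|w\|^2\le Cm$, so Theorem 4.1 gives the upper bound. □

## 6 Orthonormal Rows

Now let $AA^\top=I$, and let the blocks form a partition sampled by (3). The sampling is then uniform. The $M_i$ are orthogonal projectors, and $M=P/c$.

**Theorem 6.1.** *Let $c\ge2$, and restrict $\mathcal C_\nu(c)$ to matrices with orthonormal rows. With constants depending on $\nu$ and $c$, parts (a) and (b) of Corollary 5.4 remain true, and for $k\ge c$*

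$$\inf_\varepsilon\mathcal E_k(\varepsilon)\asymp k^{-\min\{\nu,4\}}.$$

In this section $C$ and $c_0$ may depend on $\nu$ and $c$.

### 6.1 Proof of the Upper Bound

In view of Proposition 3.2 and Theorem 4.1, it suffices to prove the last bound for $3<\nu\le4$ and large $k$. Let $K=\lfloor k/2\rfloor$, and put

$$N_j=j+K^{2/3},\qquad\vartheta_j=10c\big(N_j^{-1/2}-N_K^{-1/2}\big)^2\qquad(0\le j\le K).$$

Use $\theta=\vartheta_0$ for the first $k-K$ steps, followed by $\vartheta_0,\vartheta_1,\dots,\vartheta_K=0$. We have $\vartheta_0\asymp K^{-2/3}$ and $\vartheta_j/c\ge5/N_j-10/N_K$. For $l\le j$,

$$\exp\Big(-\frac1c\sum_{i=l}^{j-1}\vartheta_i\Big)\le C\Big(\frac{N_l}{N_j}\Big)^5,\qquad d_j:=\vartheta_j-\vartheta_{j+1}\le\frac{10c}{N_j^2}\,\frac{K-j}K.\tag{14}$$

**Reduction to a linear iteration.** If $z\in V$, $\|z-z^*\|\le\gamma/2$ and $\varepsilon\le\gamma/2$, then

$$P\big(S_{\lambda,\varepsilon}(z)-x^*\big)=Q(\theta)z-Hz^*,\qquad Q(\theta)=H+\theta(P-H).$$

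Let $z(\theta)=Q(\theta)^{-1}Hz^*$ and $z(0)=z^*$. Diagonalizing $H$ and using $\nu\ge3$ shows that $z(\cdot)$ is $\|w\|$-Lipschitz. So for large $K$, the point $z(\vartheta_0)$ minimizes the first-phase objective on $V$. By (4) and (A.2), the point $\hat z_0:=z^{(k-K)}$ satisfies

$$\mathbb E\|\hat z_0-z(\vartheta_0)\|^2\le\vartheta_0^{-1}(1-\vartheta_0/c)^K\|z^*\|^2.\tag{15}$$

This decays faster than any power of $K$. By Markov's inequality, so does the probability that the event $\mathcal G=\{\|\hat z_0-z(\vartheta_0)\|\le\vartheta_0\|w\|\}$ fails.

Put $Q_j=Q(\vartheta_j)$, and renumber the second-phase samples as $i_0,\dots,i_{K-1}$. Define

$$\hat z_{j+1}=\hat z_j-\Delta_j,\qquad\Delta_j=M_{i_j}(Q_j\hat z_j-Hz^*).$$

Let $G_j=\|\hat z_j-z(\vartheta_j)\|_{Q_j}^2$. Since $Q_{j+1}\preceq Q_j\preceq P$,

$$\sqrt{G_{j+1}}\le\sqrt{G_j-\|\Delta_j\|^2}+d_j\|w\|.$$

On $\mathcal G$ this gives $\sqrt{G_j}\le2\vartheta_0\|w\|$. Squaring and summing then gives $\sum_j\|\Delta_j\|^2\le6\vartheta_0^2\|w\|^2$. So the path has length at most $\sqrt{6K}\,\vartheta_0\|w\|$, which tends to zero.

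Hence, on $\mathcal G$ and for large $K$, the points $\hat z_j$ stay within $\gamma/2$ of $z^*$ and are the true iterates. The final error then equals $\|\hat z_K-z^*\|_H$.

The schedule is nonincreasing, so (4) always gives $F_0(z^{(k)})\le0$. Thus $\|x^{(k)}-x^*\|^2\le2B(0,z^*)\le\|z^*\|^2$, and the complement of $\mathcal G$ is negligible. It remains to bound $\mathbb E\|\hat z_K-z^*\|_H^2$.

**The mean path.** Let $\bar z_0=z(\vartheta_0)$, $\bar g_j=Q_j\bar z_j-Hz^*$ and $\bar z_{j+1}=\bar z_j-\bar g_j/c$. Then $\bar g_0=0$ and

$$\bar g_{j+1}=(P-Q_j/c)\bar g_j-d_j(P-H)\bar z_{j+1}.$$

Components in $\ker H$ vanish. Consider the components along an eigenvector of $H$ with eigenvalue $h>0$. By induction, $|\bar z_j|\le|z^*|=h^{(\nu-1)/2}|w|$. The eigenvalue of $Q_j$ is at least $(h+\vartheta_j)/2$. So (14) gives

$$|\bar g_j|\le C\,h^{(\nu-1)/2}|w|\,N_j^{-2}\sum_{l<j}\frac{K-l}K\exp\Big(-\frac{h(j-l)}{2c}\Big).\tag{16}$$

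The sum is at most $C\min\{1/h,K\}$. Also $h|\bar z_K-z^*|^2=|\bar g_K|^2/h$ and $\min\{1/h,K\}^2\le h^{2-\nu}K^{4-\nu}$. Therefore

$$\|\bar z_K-z^*\|_H^2\le C\|w\|^2K^{-\nu}.\tag{17}$$

Let $s=(\nu-3)/2\in(0,\frac12]$. For $l<j$ we have $\frac{K-l}K\le\big(\frac{K-j+1}K\big)^s(j-l)^s$. Since $\sum_{i\ge1}i^s\exp(-hi/(2c))\le Ch^{-1-s}$, inequality (16) also gives

$$\|\bar g_j\|\le C\|w\|N_j^{-2}\Big(\frac{K-j+1}K\Big)^s.\tag{18}$$

**The fluctuations.** We use the usual expansion for linear stochastic approximation, see e.g. [1]. Let $\Gamma_j=(P-M_{i_{K-1}}Q_{K-1})\cdots(P-M_{i_j}Q_j)$, with $\Gamma_K=P$. Then

$$\hat z_K-\bar z_K=\Gamma_0(\hat z_0-\bar z_0)+\sum_{j<K}\Gamma_{j+1}(P/c-M_{i_j})\bar g_j.\tag{19}$$

Each vector $(P/c-M_{i_j})\bar g_j$ is centred and independent of all later samples. So the cross terms of the sum vanish in $\mathbb E\|\cdot\|_H^2$.

Consider the recursion $y_{l+1}=(P-M_{i_l}Q_l)y_l$ started at a fixed $y_j\in V$. Put $E_l=\|y_l\|_{Q_l}^2$ and $W_l=\|y_l\|^2+E_l$. Then $E_{l+1}\le E_l-\|M_{i_l}Q_ly_l\|^2$, and hence

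$$\mathbb EW_{l+1}\le\mathbb EW_l-\tfrac2c\,\mathbb EE_l\le(1-\vartheta_l/c)\,\mathbb EW_l.$$

Use the second bound and (14) up to $l=\lfloor(j+K)/2\rfloor$. From there on, sum the first bound and use the monotonicity of $E_l$. This gives

$$\mathbb E\|\Gamma_jy_j\|_H^2\le C\Big(\frac{N_j}{N_K}\Big)^5\frac{\|y_j\|^2}{K-j+1}.$$

The first term in (19) is therefore negligible by (15). By (18), the sum contributes at most

$$C\|w\|^2K^{-4-2s}\sum_{j<K}(K-j+1)^{2s-1}\le C\|w\|^2K^{-4}.$$

Together with (17), this proves the upper bound. □

### 6.2 Proof of the Lower Bound

Let $\sigma^2=c/(4k)$. We keep the component of type I and replace type II by the following one, padding with an identity as needed.

In $q^1$ and $q^2$, replace each of the coordinates 3 and 4 by $400k^2$ copies scaled by $1/(20k)$. Take $\beta=0$ and the rows $(q^1\pm q^2)/\sqrt2$, and put these rows in different blocks. Assumption 3.1 and Lemma 5.2 hold as before.

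Each of the two rows is sampled with probability $1/c$, and then

$$\xi^+=\xi-\tfrac12(g_1\pm g_2),\qquad\eta^+=\eta-\tfrac12(g_2\pm g_1).$$

As long as $|\xi|+|\eta|\le20k$, the copied coordinates of $z$ lie in $[-1,1]$. In that case, with $\bar\omega$ as in Section 5.2,

$$g_1=(a^2+\theta\tau^2)\xi-20a^2+\varrho,\quad0\le\varrho\le3,\qquad g_2=\omega\eta,\quad0\le\omega\le\bar\omega.$$

These formulas give $|\xi^+|+|\eta^+|\le|\xi|+|\eta|+20$, so they hold throughout the first $k$ steps.

Let $\bar e_j=20-\mathbb E\xi_j$ and $\delta_j=\bar e_j-\bar e_{j+1}=-\mathbb Eg_1/c$. The formula for $g_1$ shows by induction that

$$\bar e_j\ge0,\qquad\bar e_j\ge c\,\delta_j+20\tau^2\theta_j.\tag{20}$$

Since $c\ge2$, the conditional variance of $\eta^+$ is

$$\frac{g_1^2+g_2^2}{2c}-\frac{g_2^2}{c^2}\ge\frac{g_1^2}{2c}.$$

Its conditional mean is $(1-\omega/c)\eta$. With $Y_j=\prod_{l=j}^{k-1}(1-\bar\omega_l/c)$, it follows that

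$$\mathbb E\eta_k^2\ge\frac c2\sum_{j<k}Y_{j+1}^2\delta_j^2,\qquad Y_j\ge\frac34\prod_{l=j}^{k-1}(1-\theta_l/c).\tag{21}$$

Since $c\,\delta_0=\langle q^1,x^*\rangle\ge18$, the term $j=0$ gives $\mathbb E\eta_k^2\ge c_0\Pi_k^2$.

Next let $Z=\sum_{j<k}Y_{j+1}\delta_j$. By (21) and Cauchy–Schwarz, $\mathbb E\eta_k^2\ge2\sigma^2Z^2$. Summation by parts, $\bar\omega_j\ge\sigma^2$ and (20) give

$$\begin{aligned}Z+\bar e_k&=20Y_0+\sum_{j<k}Y_{j+1}\frac{\bar\omega_j}c\,\bar e_j\\&\ge20Y_0+\sigma^2Z+20\tau^2\sigma^2\sum_{j<k}Y_{j+1}\frac{\theta_j}c.\end{aligned}$$

By (21) and telescoping, $Y_0+\sum_jY_{j+1}\theta_j/c\ge3/4$. Hence $|Z|+\bar e_k\ge15\tau^2\sigma^2$.

If $\varepsilon_k\le1$, Lemma 5.2 now gives

$$4\,\mathbb E\|x^{(k)}-x^*\|^2\ge a^2\bar e_k^2+\sigma^2\,\mathbb E\eta_k^2\ge c_0\max\{\sigma^2\Pi_k^2,\sigma^8\}.$$

If $\varepsilon_k>1$, the error is at least $1/10$. Combining this with the bias bound of Lemma 5.2 and with Lemma 5.3(a), every schedule satisfies

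$$\mathbb E\|x^{(k)}-x^*\|^2\ge c_0\max\big\{\theta_k^2,\ \Pi_k^2/k,\ k^{-\min\{\nu,4\}}\big\}.$$

All lower bounds of Theorem 6.1 follow as in the proof of Corollary 5.4. □

That sampling noise can limit the benefit of source conditions is known for stochastic gradient descent on linear problems, see [4]. The argument above identifies the limit that remains under an arbitrary smoothing schedule.

## 7 Conclusion and Further Work

For well-conditioned systems with strict complementarity and a source condition of sufficiently high order, the smoothing proposed in [12] improves the worst-case squared error from $k^{-1}$ to $k^{-2}$. Knowing the stopping time improves it to $k^{-3}$, or to $k^{-4}$ for orthonormal rows in at least two blocks. With the standard stepsizes, no deterministic schedule does better.

The lower bounds concern the last iterate of Algorithm 1. They do not cover momentum, post-processing, or schedules that react to the sampled blocks. The upper bounds deteriorate as $\gamma\to0$, and the constants in (6) were chosen for the proof rather than for computation. Adaptive schedules and degenerate solutions are natural next questions.

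## A Mathematical Background

We use the following facts from [10, Section 2.1]. Let $\phi$ be convex with an $L$-Lipschitz gradient and a minimizer $\bar u$. Then

$$\phi(u+\Delta)\le\phi(u)+\langle\nabla\phi(u),\Delta\rangle+\tfrac L2\|\Delta\|^2,\qquad\|\nabla\phi(u)\|^2\le2L\big(\phi(u)-\phi(\bar u)\big).\tag{A.1}$$

If $\phi$ is also $\mu$-strongly convex with $\mu>0$, then

$$\tfrac\mu2\|u-\bar u\|^2\le\phi(u)-\phi(\bar u)\le\tfrac1{2\mu}\|\nabla\phi(u)\|^2.\tag{A.2}$$

These inequalities also apply to the restriction of $\phi$ to $V$, whose gradient is $P\nabla\phi$.

## References

[1] F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *Advances in Neural Information Processing Systems*, 26, 2013.

[2] H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

[3] J.-J. Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Transactions on Information Theory*, 50(6), 2004.

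[4] B. Jin, Z. Zhou, and J. Zou. On the saturation phenomenon of stochastic gradient descent for linear inverse problems. *SIAM/ASA Journal on Uncertainty Quantification*, 9(4), 2021.

[5] Q. Jin. Convergence rates of a dual gradient method for constrained linear ill-posed problems. *Numerische Mathematik*, 151, 2022.

[6] N. Kahalé. Stochastic gradient descent with initial regularization. arXiv:2608.22953, 2026.

[7] S. Kassing, S. Weissmann, and L. Döring. Controlling the flow: stability and convergence for stochastic gradient descent with decaying regularization. arXiv:2505.11434, 2025.

[8] D. A. Lorenz, F. Schöpfer, and S. Wenger. The linearized Bregman method via split feasibility problems: analysis and generalizations. *SIAM Journal on Imaging Sciences*, 7(2):1237–1262, 2014.

[9] Z. Lu and L. Xiao. On the complexity analysis of randomized block-coordinate descent methods. *Mathematical Programming*, 152, 2015.

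[10] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[11] Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22(2):341–362, 2012.

[12] S. Petra. Randomized sparse block Kaczmarz as randomized dual block-coordinate descent. *An. Şt. Univ. Ovidius Constanţa*, 23(3):129–149, 2015.

[13] O. Scherzer. A modified Landweber iteration for solving parameter estimation problems. *Applied Mathematics and Optimization*, 38, 1998.

[14] F. Schöpfer and D. A. Lorenz. Linear convergence of the randomized sparse Kaczmarz method. *Mathematical Programming*, 173, 2019.

[15] B. Sprung and T. Hohage. Higher order convergence rates for Bregman iterated variational regularization of inverse problems. *Numerische Mathematik*, 141, 2019.

[16] P. Tarrès and Y. Yao. Online learning as stochastic approximation of regularization paths: optimality and almost-sure convergence. *IEEE Transactions on Information Theory*, 60(9), 2014.

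[17] L. Tondji, I. Necoara, and D. A. Lorenz. Acceleration and restart for the randomized Bregman-Kaczmarz method. *Linear Algebra and its Applications*, 699, 2024.
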